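# Greedy Sketch & Project for Linear Inequalities: Limited Memory & Optimal Low-Rank Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy *Sketch & Project* methods for linear feasibility are known to reduce the error by a constant factor in $O(1/\mu_1)$ iterations, where $\mu_1$ is the regularity constant of the sampling rule. We show that a method which learns its projection metric can do much better. Suppose the normalized sketched rows lie within distance $\rho$ of an unknown subspace of dimension $p$. Our method stores $O(p)$ rows and needs
$$O\Big(\frac{\rho^2}{\mu_1}+\frac{1+p\log(1/\rho)}{\nu}\Big)$$
iterations in expectation to halve the residual. Here $\nu=1$ for the max-distance and capped rules, and $\nu=\tau/q$ for the greedy rule that samples $\tau$ of $q$ sketches. Neither $\mu_1$ nor the subspace is an input. In the Kaczmarz setting, the leading $p$ singular values drop out of the classical Frobenius-norm rate. For the rule that selects the largest residual, we prove a lower bound that matches up to a constant factor and holds for deterministic methods with unlimited memory.

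## 1 Introduction

This paper is about solving a consistent system of linear inequalities
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}$$
The relaxation method [1, 2] projects onto the most violated constraint, and the randomized Kaczmarz method [3] projects onto a random one. *Sampling Kaczmarz Motzkin* [4] lies between the two. The *Sketch & Project* framework [5, 6] contains all three. Morshed and Noor-E-Alam [7] equipped this framework with greedy sampling, capped sampling and heavy ball momentum, and proved linear convergence for (1).

For $m$ unit rows and Hoffman constant $L$, these analyses give $O(L^2\|A\|_F^2)$ iterations per constant reduction of the error. When the rows are strongly correlated, a few singular values account for almost all of $\|A\|_F^2$. For linear equations, block sketches remove those singular values from the rate [8, 9]. That argument relies on each sampled constraint being tight at the solution. An inequality may have an arbitrary unknown slack there. In fact, no projection metric chosen from $A$ alone can repair the bound (Remark 6.7).

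We obtain such a rate for inequalities. Our method uses the sampling rules of [7] without change and receives one constraint per iteration. It keeps a short weighted list of earlier constraints. The list determines both the projection metric and a correction that takes the place of momentum.

### 1.1 Outline

Section 2 reviews earlier methods and lists our contributions. Section 3 sets up the tools, and Section 4 gives the algorithm. Section 5 treats the potential function and the sampling rules. Section 6 contains the convergence theorem, the lower bound and special cases. Section 7 concludes. Standard facts are collected in Appendix A, and the proofs are in Appendix B.

### 1.2 Notation

The feasible region is $\mathcal X$, the Euclidean projection onto it is $\mathcal P_{\mathcal X}$, and $d(\cdot,\cdot)$ is Euclidean distance. We write $t^+=\max\{t,0\}$ and $\|v\|_H^2=v^THv$. Inequalities and logarithms of vectors are entrywise. Logarithms are natural unless a base is shown.

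## 2 Preliminaries & Our Contributions

**Greedy Sketch & Project with momentum.** Given $B\succ0$ and sketches $S_1,\dots,S_q\in\mathbb R^m_+$, the methods ASP ($\gamma=0$) and ASPM of [7] draw an index $i$ from a rule $\mathcal R$ and set
$$x_{k+1}=x_k-\delta\,\frac{[S_i^T(Ax_k-b)]^+}{\|A^TS_i\|_{B^{-1}}^2}\,B^{-1}A^TS_i+\gamma(x_k-x_{k-1}). \tag{2}$$
For $\gamma=0$, Theorem 6.1 of [7] shows that the mean squared $B$-distance to $\mathcal X$ contracts by the factor $1-\delta(2-\delta)\mu_1$. The momentum results, Theorems 6.3 and 6.7 there, do not improve the resulting order $1/\mu_1$. Related work includes Nesterov-type variants [10] and block methods for inequalities [11, 12].

**Cutting planes and variable metrics.** Changing the metric during a projection method goes back to Shor [13]. Cutting plane methods [14, 15, 16] need a number of cuts nearly linear in $n$, but they store at least $n^2$ numbers. The second-order perceptron [17] and sketched online Newton methods [18] adapt to the spectrum of the data. Their bounds remain polynomial in the inverse margin even for data of low rank. If a low-dimensional block of variables is known, a gradient method can be nested inside a cutting plane method [19]. The two iteration counts then multiply.

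**Methods that combine all rows.** If products with both $A$ and $A^T$ are allowed, the associated matrix game can be solved to accuracy $\sqrt{\mu_1}$ with $\tilde O(\mu_1^{-1/2})$ products [20], and even with $\tilde O(\mu_1^{-1/3})$ [21]. These bounds do not use low-rank structure, and they can be smaller than ours when it is absent.

### 2.1 Summary of Our Contributions

**A faster global linear rate.** Theorem 6.1 replaces $1/\mu_1$ by $\rho^2/\mu_1$, plus an additive term that does not involve $\mu_1$. It covers every sampling rule of [7]. To our knowledge, this is the first such bound for inequalities attained with $O(p)$ stored rows.

| Method | Iterations per constant reduction | Stored vectors |
|---|---|---|
| ASP, ASPM [7] | $O(1/\mu_1)$ | $O(1)$ |
| Cutting planes [15, 16] | $O(n\log(2n/\mu_1))$ | $O(n)$ |
| This paper | $O(1+\rho^2/\mu_1+p\log(1/\rho))$ | $O(1+p)$ |

*Table 1: Guarantees under the max-distance rule.*

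**Optimality.** For the largest-residual rule, both terms are necessary, including the logarithm (Theorem 6.4).

**Spectral tails.** After a rescaling of the rows, $L^2\|A\|_F^2$ improves to $L^2\sum_{j>p}\sigma_j(A)^2$, plus the additive term (Corollary 6.5).

**Borrowed ideas.** Keeping multipliers for past projections is due to Hildreth [22]. Our potential is modeled on a regularized dual of the inscribed ellipsoid problem of [14]. Discarding constraints of small leverage is Vaidya's idea [15], and a regularized volumetric barrier appears in [16]. The weights are a ridge version of the $\ell_1$ Lewis weights, computed by the iteration of Cohen and Peng [23]. The lower bound adapts the resisting oracles of Nemirovski and Yudin [24]. What we add is a single potential under which projections and cuts both make progress, with a list whose length depends only on $p$.

## 3 Technical Tools

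### 3.1 Assumptions

We work in the variable $B^{1/2}x$, which we again call $x$. The $B$-distances of [7] then become Euclidean. Put
$$u_i=\frac{B^{-1/2}A^TS_i}{\|A^TS_i\|_{B^{-1}}},\qquad c_i=\frac{S_i^Tb}{\|A^TS_i\|_{B^{-1}}},\qquad r_i(x)=u_i^Tx-c_i .$$
As in [7], we assume that $\mathcal X=\{x: r_i(x)\le0\text{ for all }i\}$ and that this set is nonempty. The sketched losses are $f_i=\frac12(r_i^+)^2$, and $f(x)=\mathbb E[f_i(x)\mid i\sim\mathcal R]$.

Our proofs use only $0<\|u_i\|\le1$, so we also allow rows shorter than one. In all cases $r_i^+(x)\le d(x,\mathcal X)$. Operation counts assume exact arithmetic and that the vectors $u_i$ are available.

For an integer $p\ge0$, the *Kolmogorov width* of the rows is
$$\rho_p=\min_{\dim V\le p}\ \max_i\ d(u_i,V),$$
where $V$ ranges over linear subspaces. Thus $1\ge\rho_0\ge\rho_1\ge\dots\ge\rho_n=0$.

### 3.2 Function $h(x)$

A sampling rule assigns to each point $x$ a distribution on $\{1,\dots,q\}$.

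**Definition 3.1.** Let $\mu_1,\nu\in(0,1]$. A rule $\mathcal R$ is *$(h,\mu_1,\nu)$-regular* if, for all $x$ and all $\beta>0$,
$$h(x)\ge\mu_1\,d(x,\mathcal X)^2,\qquad \mathbb E\big[\min\{\beta^2,r_i^+(x)^2\}\mid i\sim\mathcal R\big]\ge\min\{\nu\beta^2,h(x)\}. \tag{3}$$

Letting $\beta\to\infty$ gives $h(x)\le2f(x)\le d(x,\mathcal X)^2$. Lemma 5.4 verifies (3) for the rules of [7], with the same $\mu_1$ as there.

### 3.3 Lewis Weights

Let $\mathcal L$ be a finite list of rows, with repetitions allowed. For vectors $\lambda\ge0$ and $\omega>0$ indexed by $\mathcal L$, define
$$H(\lambda,\omega)=I+\sum_{j\in\mathcal L}\frac{\lambda_j}{\omega_j}u_ju_j^T,\qquad T_\lambda(\omega)_j=\|u_j\|_{H(\lambda,\omega)^{-1}}.$$

**Lemma 3.2.** The map $T_\lambda$ has a unique fixed point $\omega^*=\omega^*(\lambda)$. Each application of $T_\lambda$ reduces $\|\log\omega-\log\omega^*\|_\infty$ by at least half. Write $H^*=H(\lambda,\omega^*)$. For $\lambda'\ge0$ and $C\ge1$,
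$$H(\lambda',\omega^*)\preceq CH^*\ \Rightarrow\ \omega^*(\lambda')\ge\omega^*/C,\qquad H(\lambda',\omega^*)\succeq H^*/C\ \Rightarrow\ \omega^*(\lambda')\le C\omega^*.$$

*Proof.* See Appendix B.1.

## 4 Algorithm

We call the method *Adaptive Sketch & Project with Limited memory* (ASPL). Its state consists of an anchor $\bar x$, a point $x$, and a list $\mathcal L$ of constraints with multipliers $\lambda_j>0$. Set
$$\alpha=\frac1{60},\qquad s=\frac{3}{2\rho}\sqrt{\frac{h(\bar x)}{\nu}},\qquad \varepsilon=\frac\alpha2\sqrt{\frac{\nu}{1+|\mathcal L|}}.$$
After each change of state, the method computes weights $\omega$ with $\|\log\omega-\log\omega^*(\lambda)\|_\infty\le\varepsilon$. Let $U$ be the matrix with columns $u_j$, $j\in\mathcal L$, and put
$$H=H(\lambda,\omega),\qquad D=\operatorname{diag}(\omega_j/\lambda_j),\qquad Q=D+U^TU,$$
$$g_j=\frac{r_j(x)}s+\frac{\omega_j}2-2\rho,\qquad y=Q^{-1}g,\qquad \eta=\sqrt{g^Ty}.$$
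The Woodbury identity gives $H^{-1}=I-UQ^{-1}U^T$, so $H$ is never formed. For an empty list, $H=I$, $Uy=0$ and $\eta=0$.

> **Algorithm 1: ASPL**$(x_0,\mathcal R,\rho)$
>
> Start with $\bar x=x=x_0$ and $\mathcal L=\emptyset$. While $h(\bar x)>0$, perform the following iteration.
>
> **1. Maintenance.** Repeatedly apply the first applicable operation, until none applies.
> - (M1) If $\lambda_j\omega_j<16\alpha^2$ for some $j$, delete one such entry.
> - (M2) If $\omega_j<2\rho$ for some $j$, halve one such $\lambda_j$.
> - (M3) If $\eta>\alpha$, set $\lambda\leftarrow\lambda+\alpha y/\eta$ and $x\leftarrow x-s\alpha Uy/\eta$.
>
> **2. Look-ahead.** Put $z=x-sUy$. With probability $\nu$, test whether $h(z)\le h(\bar x)/4$. If the test is made and succeeds, *restart*: set $\bar x=x=z$ and $\mathcal L=\emptyset$, and end the iteration.
>
> **3. Projection.** Draw $i\sim\mathcal R$ at $z$ and put $\chi=\|u_i\|_{H^{-1}}$. Call the step *storing* if $r_i(z)>0$ and $\chi>20\rho$. Let
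> $$t=\frac\alpha\chi\ \text{ for a storing step},\qquad t=\min\Big\{\frac{r_i^+(z)}{s\chi^2},\frac\alpha\chi\Big\}\ \text{ otherwise}.$$
> Update
> $$x\leftarrow z-st\,H^{-1}u_i,\qquad \lambda\leftarrow\lambda+y-tQ^{-1}U^Tu_i. \tag{4}$$
> In a storing step, also append constraint $i$ to $\mathcal L$ with multiplier $t$.

The output $\bar x_k$ is the anchor after $k$ iterations. If the method stops, the anchor is feasible and we keep $\bar x_k$ constant from then on. An *epoch* is a run of iterations with the same anchor.

Update (4) has the shape of (2). The learned metric $H$ replaces $B$. Like the heavy ball term, the correction $-sUy$ is a combination of rows used earlier. When $t=r_i^+(z)/(s\chi^2)$, the new point is exactly the $H$-projection of $z$ onto the sampled half-space. If $\rho\ge1/20$, nothing is ever stored, and the method is ASP with $\delta=1$ and a bound on the step length.

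## 5 Potential Function & Greedy Sampling Rules

### 5.1 Properties of the Function $G(\lambda)$

Define
$$\Gamma(\lambda,\omega)=\tfrac12\log\det H(\lambda,\omega)+\tfrac12\lambda^T\omega,\qquad G(\lambda)=\inf_{\omega>0}\Gamma(\lambda,\omega).$$
For the empty list, $G=0$. An entry with $\lambda_j=0$ affects neither $G$ nor the other entries of $\omega^*$. We may therefore treat deletion and insertion as changes of a multiplier to or from zero.

**Lemma 5.1.** Let $\omega^*=\omega^*(\lambda)$ and $\ell_j=\lambda_j\omega_j^*$. Then $0\le\ell_j\le1$, and:

1. $G(\lambda')\le G(\lambda)+\sum_j\omega^*_j(\lambda_j'-\lambda_j)$ for all $\lambda,\lambda'\ge0$.
2. $G(\lambda')\ge G(\lambda)+\sum_j\ell_j\log(\lambda_j'/\lambda_j)$ for all $\lambda,\lambda'>0$.

Suppose also that the rows in the list lie within distance $\rho\in(0,1]$ of a subspace of dimension at most $p$. Then:

3. $G(\lambda)\le p\log(1/\rho)+\frac32\rho\sum_j\lambda_j$.
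4. $\sum_j\ell_j\le p+\rho^2\sum_j\ell_j/(\omega_j^*)^2$.

*Proof.* See Appendix B.2.

### 5.2 Decrease of the Potential

Assume $0<\rho\le1$ and $\rho_p\le\rho$. Within an epoch, let $x^*=\mathcal P_{\mathcal X}(\bar x)$ and
$$\Phi=\frac{\|x-x^*\|^2}{2s^2}+\sum_{j\in\mathcal L}\lambda_j\Big(2\rho-\frac{r_j(x^*)}s\Big)-\frac12G(\lambda)+10\alpha^2|\mathcal L|+\frac p2\log\frac1\rho. \tag{5}$$
Since $r_j(x^*)\le0$, Lemma 5.1(3) gives $\Phi\ge0$. The sum in (5) carries the unknown slacks $-r_j(x^*)$. They cancel whenever $x$ and $\lambda$ move together.

**Lemma 5.2.** The multipliers stay positive. Every maintenance operation lowers $\Phi$ by at least $\alpha^2/4$. In particular, Step 1 terminates. The value $\Phi'$ after Step 3 satisfies
$$\Phi'\le\Phi-\frac{\alpha^2}2Y+\frac{\alpha^2\nu}4,\qquad\text{where}\quad Y=\min\Big\{1,\frac{r_i^+(z)^2}{\beta^2}\Big\},\quad \beta^2=\frac{h(\bar x)}{4\nu}. \tag{6}$$

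*Proof.* See Appendix B.3.

**Lemma 5.3.** At the end of Step 1 we have $|\mathcal L|\le310p$. Apart from drawing $i$ and evaluating $h$, each maintenance operation and each execution of Steps 2–3 costs $O\big((p+1)n+p^3\log(2+p/\nu)\big)$ arithmetic operations.

*Proof.* See Appendix B.4.

### 5.3 Greedy and Greedy Capped Sampling

The greedy rule $\mathcal G(\tau)$ draws a uniform $\tau$-subset of the indices and picks one with the largest loss. The choices $\tau=1$ and $\tau=q$ give the uniform rule and the largest-residual rule. For unit rows, the latter is the max-distance rule. Let $h_\tau=2f$ for $\mathcal G(\tau)$, and let $\mu_1(\tau)>0$ satisfy $h_\tau\ge\mu_1(\tau)\,d(\cdot,\mathcal X)^2$. Such a constant exists by Hoffman's bound [25].

The capped rule $\mathcal C(\theta,\tau_1,\tau_2)$ of [7], which extends [26, 27], draws from an arbitrary distribution on
$$\{i:\ r_i^+(x)^2\ge\theta h_{\tau_1}(x)+(1-\theta)h_{\tau_2}(x)\},\qquad 0\le\theta\le1.$$

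**Lemma 5.4.** The following rules are $(h,\mu_1,\nu)$-regular.

1. $\mathcal G(\tau)$, with $h=h_\tau$, $\mu_1=\mu_1(\tau)$ and $\nu=\tau/q$.
2. $\mathcal C(\theta,\tau_1,\tau_2)$, with $h=\theta h_{\tau_1}+(1-\theta)h_{\tau_2}$, $\mu_1=\theta\mu_1(\tau_1)+(1-\theta)\mu_1(\tau_2)$ and $\nu=1$.
3. Any rule satisfying $2f\ge\mu_1d(\cdot,\mathcal X)^2$, with $h=2f$ and $\nu=\mu_1$.

*Proof.* See Appendix B.5.

## 6 Main Results

### 6.1 Convergence Results for the ASPL Method

**Theorem 6.1.** Let $\mathcal R$ be $(h,\mu_1,\nu)$-regular. Run ASPL with $\rho\in(0,1]$, and let $p\ge0$ be any integer with $\rho_p\le\rho$. Put
$$N_0=3200\,\frac{\rho^2}{\mu_1}+7200\,\frac{p\log(1/\rho)}{\nu},\qquad N=3N_0+\frac8\nu .$$

1. For every $k\ge0$,
$$\mathbb E[h(\bar x_k)]\le2e^{-k/N}h(x_0),\qquad 2\,\mathbb E[f(\bar x_k)]\le\mathbb E[d(\bar x_k,\mathcal X)^2]\le\frac2{\mu_1}\,e^{-k/N}\,d(x_0,\mathcal X)^2 .$$
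2. Each epoch divides $h(\bar x)$ by at least four. Given its starting point, its expected length is at most $N_0+2/\nu$. If $\nu=1$, its length is at most $N_0+1$ almost surely.
3. The list never has more than $310p+1$ entries. An epoch of $K$ iterations contains at most $\nu(N_0+K)$ maintenance operations.

*Proof.* See Appendix B.6.

**Remark 6.2 (comparison with [7]).** With $\rho=1$, $p=0$ and Lemma 5.4(3), we recover the order $N=O(1/\mu_1)$ for a general rule. Smaller $\rho$ multiplies that term by $\rho^2$.

For $\mathcal G(\tau)$, evaluating $h$ takes $q$ residuals and a sort. This happens with probability $\tau/q$, so it adds $\tau$ residuals per iteration on average. The capped rule computes $h$ in any case. If $p\le\min\{\tau,\sqrt n\}$, the cost in Lemma 5.3 is, up to a logarithm, within the $O(\tau n)$ that greedy sampling already spends on dense rows.

**Remark 6.3 (unknown width).** Suppose a memory budget $p$ is fixed and $\rho_p$ is unknown. Start with any $\rho=\rho_{\rm init}\in(0,1]$. Whenever $|\mathcal L|>310p$ after Step 1, replace $\rho$ by $\min\{1,2\rho\}$ and begin the epoch again from $\bar x$.

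By Lemma 5.3, this happens only while $\rho<\rho_p$. Hence it happens at most $\lceil\log_2(1/\rho_{\rm init})\rceil$ times, and $\rho\le\max\{\rho_{\rm init},2\rho_p\}$ throughout. The stored rows span at most $310p+1$ dimensions, so Lemma 5.1(3) always applies with that dimension. The proof of Theorem 6.1(2) uses the width only through that lemma. Its length bounds therefore hold for every epoch, completed or abandoned, with $310p+1$ in place of $p$.

### 6.2 A Matching Lower Bound

Consider deterministic methods that access the system only by naming a point $z$ and receiving $(u_i,c_i)$ for the first index that maximizes $r_i(z)$. Memory and computation are unrestricted, and the output counts as a named point. ASPL with $\mathcal G(q)$ is such a method.

**Theorem 6.4.** Let $p\ge2$, $0<\rho\le1$ and $0<\mu\le1/(1024p)$. Put
$$J=1+\Big\lfloor\log_{144}\frac1{1024p\mu}\Big\rfloor,\qquad K=\max\big\{\lfloor\rho^2/\mu\rfloor,\ (p-1)J\big\}.$$
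For each such method there is a consistent system, in a suitable dimension, with
$$0<\|u_i\|\le1,\qquad \rho_p\le\rho,\qquad \max_ir_i^+(x)^2\ge\mu\,d(x,\mathcal X)^2\ \text{ for all }x,$$
on which none of the first $K$ named points has a smaller maximum violation than $x_0=0$.

*Proof.* See Appendix B.7.

On this class, run ASPL with parameter $\max\{\rho,\sqrt{p\mu}\}$. Theorems 6.1 and 6.4 then show that the worst-case number of queries needed to halve the maximum violation is
$$\Theta\Big(\frac{\rho^2}{\mu}+p\log\frac1{p\mu}\Big),$$
and that $O(p)$ stored rows suffice to attain it.

### 6.3 Special Cases

**Kaczmarz and Motzkin methods.** Let $B=I$ and $S_i=e_i$. Suppose $A$ has unit rows $a_i$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, and that $d(x,\mathcal X)\le L\|(Ax-b)^+\|$ for all $x$. The classical iteration count is $mL^2=L^2\sum_j\sigma_j^2$.

**Corollary 6.5.** Let $V$ be spanned by $p$ leading right singular vectors of $A$. Put
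$$E_p=\sum_{j>p}\sigma_j^2,\qquad \rho^2=\frac{\max\{E_p,L^{-2}\}}m,\qquad \zeta_i=\frac{\rho}{\max\{\rho,d(a_i,V)\}}.$$
Run ASPL on the constraints $(u_i,c_i)=\zeta_i(a_i,b_i)$. With the largest-residual rule, Theorem 6.1 holds with
$$N=O\big(1+L^2E_p+p\log(mL^2)\big).$$
If instead one row is drawn with probability proportional to $\zeta_i^{-2}$, it holds with $N=O\big(L^2E_p+m+mp\log(mL^2)\big)$.

*Proof.* See Appendix B.8.

**Decaying widths.**

**Corollary 6.6.** Use the max-distance rule or a capped rule, and fix $a>0$. For a suitable $\rho$, Theorem 6.1 holds with

- $N=O_a\big(\mu_1^{-1/(2a+1)}\log(2/\mu_1)\big)$, if $\rho_p\le p^{-a}$ for all $p\ge1$;
- $N=O_a\big(\log^2(2/\mu_1)\big)$, if $\rho_p\le e^{-ap}$ for all $p$.

*Proof.* In the first case take $p=\lceil\mu_1^{-1/(2a+1)}\rceil$ and $\rho=p^{-a}$. In the second take $p=\lceil\log(1/\mu_1)/(2a)\rceil$ and $\rho=\sqrt{\mu_1}$. ∎

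These bounds do not depend on $m$ or $n$. The exponent $1/(2a+1)$ is below the accelerated exponent $1/2$ when $a>1/2$. It is below the exponent $1/3$ of [21] when $a>1$.

**Remark 6.7 (a fixed metric is not enough).** Let $A$ have the $2M$ rows $\pm(\cos\frac{j\pi}M,\sin\frac{j\pi}M)$, $0\le j<M$, where $M\ge2$, and let $S_i=e_i$. For any $B\succ0$, some two neighboring rows $a,a'$ form an angle $\varphi\le\pi/M$ in the $B^{-1}$ inner product. Give $a$ and $-a'$ right-hand side $0$, and give the other rows right-hand side $1$. Near the origin, $\mathcal X$ is a wedge of opening $\varphi$. Points on the bisector of its normal cone show that $\mu_1\le\sin^2(\varphi/2)$ for every rule. So for every $B$ there is a $b$ for which the bound of [7] is $\Omega(M^2)$.

Now take $B=I$ and any consistent $b$. The vector $x-\mathcal P_{\mathcal X}(x)$ lies in the cone of at most two linearly independent active rows, whose angle is at most $\pi-\pi/M$. Hence the max-distance rule admits $\mu_1=\sin^2(\pi/2M)\ge M^{-2}$. ASPL with $p=2$ and $\rho=1/M$ has $N=O(\log M)$.

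## 7 Conclusions

With $O(p)$ stored constraints, greedy *Sketch & Project* handles $p$ dominant directions at an additive cost, and pays the factor $1/\mu_1$ only for what lies outside them. For the largest-residual rule, the resulting cost of halving the violation is optimal among deterministic methods that receive one row per query.

The result concerns a modified method, and it gives no gain when all affordable widths are close to one. The constants are large and have not been optimized, and we report no experiments. We do not know whether the factor $q/\tau$ in the additive term is necessary.

## Appendix A: Preliminary Results

We use the following standard facts, in which $H\succ0$ and $M\succeq0$.

- **(A1)** $uu^T\preceq CH$ if and only if $\|u\|_{H^{-1}}^2\le C$.
- **(A2)** The function $\log\det$ is concave on positive definite matrices. The function $w\mapsto\log\det(I+\sum_je^{w_j}v_jv_j^T)$ is convex. Indeed, by Cauchy–Binet, the determinant is a nonnegative combination of exponentials of linear forms in $w$.
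- **(A3)** (Hadamard) In any orthonormal basis, $\det(I+M)\le\prod_l(1+M_{ll})$.
- **(A4)** (Ky Fan) Let $P$ be the orthogonal projector onto $V^\perp$, where $\dim V\le p$. The sum of all but the $p$ largest eigenvalues of $M$ is at most $\operatorname{Tr}(PM)$.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.2

If $\omega\le C\omega'$ with $C\ge1$, then $H(\lambda,\omega)\succeq H(\lambda,\omega')/C$. Hence $T_\lambda(\omega)\le\sqrt C\,T_\lambda(\omega')$. So $T_\lambda$ preserves order and is a $\frac12$-contraction in the complete metric $\|\log\omega-\log\omega'\|_\infty$. This proves the first two assertions.

If $H(\lambda',\omega^*)\preceq CH^*$, then $H(\lambda',\omega^*/C)\preceq C^2H^*$. Thus $T_{\lambda'}(\omega^*/C)\ge\omega^*/C$. The iterates of $T_{\lambda'}$ started at $\omega^*/C$ therefore increase, and their limit is $\omega^*(\lambda')$.

If $H(\lambda',\omega^*)\succeq H^*/C$, then $H(\lambda',C\omega^*)\succeq H^*/C^2$. The iterates started at $C\omega^*$ then decrease to $\omega^*(\lambda')$. ∎

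### B.2 Proof of Lemma 5.1

The fixed point equation gives $\ell_j=(\lambda_j/\omega_j^*)\|u_j\|^2_{(H^*)^{-1}}$. This is at most one by (A1).

*Part 2.* Write $\lambda_j'=\lambda_je^{v_j}$ and $\omega_j=\omega_j^*e^{w_j}$. The convexity in (A2) and the inequality $e^t\ge1+t$ give
$$\log\det H(\lambda',\omega)\ge\log\det H^*+\sum_j\ell_j(v_j-w_j),\qquad \lambda'^T\omega\ge\sum_j\ell_j(1+v_j+w_j).$$
Adding these yields $\Gamma(\lambda',\omega)\ge\Gamma(\lambda,\omega^*)+\sum_j\ell_jv_j$. The case $v=0$ shows that $G(\lambda)=\Gamma(\lambda,\omega^*)$, even if some multipliers vanish. Taking the infimum over $\omega$ proves part 2.

*Part 1.* The function $\Gamma(\cdot,\omega^*)$ is concave. Its $j$th partial derivative at $\lambda$ is $\frac12(\omega_j^*)^2/\omega_j^*+\frac12\omega_j^*=\omega_j^*$. Now use $G(\lambda')\le\Gamma(\lambda',\omega^*)$.

*Part 3.* Let $V$ be the subspace, $\Lambda=\sum_j\lambda_j$ and $M=\rho^{-1}\sum_j\lambda_ju_ju_j^T$. Extend an orthonormal basis of $V$ to one of $\mathbb R^n$. The diagonal entries of $M$ sum to at most $\Lambda/\rho$ on $V$, and to at most $\rho\Lambda$ on $V^\perp$.

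On $V$, use $\log(1+t)\le2\log(1/\rho)+\rho^2t$. On $V^\perp$, use $\log(1+t)\le t$. By (A3),
$$\log\det(I+M)\le2p\log(1/\rho)+2\rho\Lambda .$$
Choosing $\omega_j=\rho$ for all $j$ in the definition of $G$ proves part 3.

*Part 4.* Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $H^*-I$. By (A4),
$$\sum_j\ell_j=\operatorname{Tr}\big(I-(H^*)^{-1}\big)=\sum_l\frac{t_l}{1+t_l}\le p+\sum_{l>p}t_l\le p+\rho^2\sum_j\frac{\lambda_j}{\omega_j^*}.$$
Finally, $\lambda_j/\omega_j^*=\ell_j/(\omega_j^*)^2$. ∎

### B.3 Proof of Lemma 5.2

Throughout, $\omega^*$, $H^*$ and $\ell_j$ refer to the state before the operation. Note that $\varepsilon\le1/120$ and $|\mathcal L|\varepsilon^2\le\alpha^2\nu/4$.

**Operation (M1).** Here $\ell_j\le16e^\varepsilon\alpha^2<0.005$. Let $\lambda'$ be $\lambda$ with entry $j$ set to zero. By (A1), $H(\lambda',\omega^*)\succeq(1-\ell_j)H^*$. Lemma 5.1(1), applied at $\lambda'$, and Lemma 3.2 give
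$$G(\lambda)-G(\lambda')\le\lambda_j\,\omega_j^*(\lambda')\le\frac{\ell_j}{1-\ell_j}\le17\alpha^2 .$$
The term removed from the sum in (5) is nonnegative. So $\Phi$ falls by at least $10\alpha^2-8.5\alpha^2$.

**Operation (M2).** The sum in (5) falls by at least $\rho\lambda_j>\frac12\lambda_j\omega_j$. By Lemma 5.1(2), the term $-\frac12G$ rises by at most $\frac12\ell_j\log2\le0.35\lambda_j\omega_j$. Since (M1) does not apply, $\lambda_j\omega_j\ge16\alpha^2$. So $\Phi$ falls by at least $2.4\alpha^2$.

**A joint move of $x$ and $\lambda$.** Suppose (M1) does not apply. Consider
$$\lambda'=\lambda+\Delta,\qquad x'=x-s(U\Delta+tu_i),\qquad \|\Delta\|_D\le2\alpha,\quad t\ge0, \tag{7}$$
with the list unchanged. Put $v_j=\Delta_j/\lambda_j$. Then $\lambda_j\omega_jv_j^2\le4\alpha^2$ and $\lambda_j\omega_j\ge16\alpha^2$, so $|v_j|\le\frac12$. In particular, $\lambda'>0$.

For $|v|\le\frac12$ we have $\log(1+v)\ge v-0.8v^2$. Also $|\lambda_j\omega_j-\ell_j|\le1.01\varepsilon\ell_j$ and $1.01\varepsilon|v|\le2\varepsilon^2+0.13v^2$. Using $0.93\ell_j\le\lambda_j\omega_j$ and $\ell_j\le1$, we get
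$$\ell_j\log(1+v_j)\ge\lambda_j\omega_jv_j-\ell_j(0.93v_j^2+2\varepsilon^2)\ge\lambda_j\omega_j(v_j-v_j^2)-2\varepsilon^2 .$$
Lemma 5.1(2) therefore gives
$$G(\lambda')\ge G(\lambda)+\omega^T\Delta-\|\Delta\|_D^2-\alpha^2\nu/2 .$$
The first term of (5) changes by exactly
$$-\sum_j\Delta_j\frac{r_j(x)-r_j(x^*)}s-t\,\frac{r_i(x)-r_i(x^*)}s+\frac12\|U\Delta+tu_i\|^2 .$$
The sum in (5) changes by $\sum_j\Delta_j(2\rho-r_j(x^*)/s)$. On adding these changes, the slacks of the stored constraints cancel. We obtain
$$\Phi'\le\Phi-\mathcal M(\Delta,t)+\frac{t\,r_i(x^*)}s+\frac{\alpha^2\nu}4, \tag{8}$$
where
$$\mathcal M(\Delta,t)=g^T\Delta+\frac{t\,r_i(x)}s-\frac12\|U\Delta+tu_i\|^2-\frac12\|\Delta\|_D^2 .$$

**Operation (M3).** This is (7) with $t=0$ and $\Delta=\alpha y/\eta$, since $\|\Delta\|_D\le\|\Delta\|_Q=\alpha$. Here $\mathcal M=\alpha\eta-\alpha^2/2\ge\alpha^2/2$. By (8), $\Phi$ falls by at least $\alpha^2/4$.

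**Step 3.** Now $\eta\le\alpha$ and $t\chi\le\alpha$. Put $w=Q^{-1}U^Tu_i$ and $\Delta=y-tw$. The Woodbury identity gives
$$u_i-Uw=H^{-1}u_i,\qquad \|u_i-Uw\|^2+\|w\|_D^2=\|u_i\|^2-u_i^TUQ^{-1}U^Tu_i=\chi^2 .$$
So (4) is a move of the form (7), with $\|\Delta\|_D\le\eta+t\chi\le2\alpha$. Since $Q\Delta=g-tU^Tu_i$,
$$\mathcal M(\Delta,t)=\frac12\|g-tU^Tu_i\|_{Q^{-1}}^2+\frac{t\,r_i(x)}s-\frac{t^2}2\|u_i\|^2=\frac{\eta^2}2+\frac{t\,r_i(z)}s-\frac{t^2\chi^2}2. \tag{9}$$

*Case 1: the step is not storing.* If $r_i(z)\le0$, then $t=Y=0$, and (6) follows from (8) and (9). Otherwise $\chi\le20\rho$ and $t\chi^2\le r_i(z)/s$. Since $20\rho\alpha s=\beta$,
$$\mathcal M\ge\frac{t^2\chi^2}2=\frac12\min\Big\{\frac{r_i(z)^2}{s^2\chi^2},\alpha^2\Big\}\ge\frac{\alpha^2}2Y .$$
As $r_i(x^*)\le0$, (8) gives (6).

*Case 2: the step is storing.* By (9), $\mathcal M\ge-\alpha^2/2$. Extend the list by constraint $i$. At the multipliers $(\lambda,0)$, its exact weight is $\chi^*=\|u_i\|_{(H^*)^{-1}}$, and $e^{-\varepsilon/2}\le\chi^*/\chi\le e^{\varepsilon/2}$. From $\lambda'\le\frac32\lambda$ and (A1),
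$$H\big((\lambda',t),(\omega^*,\chi^*)\big)\preceq\big(\tfrac32+t\chi^*\big)H^*\preceq1.52\,H^*. \tag{10}$$
By Lemma 3.2, the exact weight of the new entry at $(\lambda',t)$ is at least $\chi^*/1.52\ge0.6\chi$. Lemma 5.1(1), applied at $(\lambda',t)$, gives
$$G(\lambda',t)-G(\lambda',0)\ge0.6\,t\chi=0.6\alpha .$$
Appending the constraint thus changes $\Phi$ by at most
$$2\rho t-\frac{t\,r_i(x^*)}s-0.3\alpha+10\alpha^2 .$$
Since $\chi>20\rho$, we have $2\rho t\le0.1\alpha$. Add this change to (8) and use $0.2\alpha=12\alpha^2$. The total change is at most
$$\frac{\alpha^2}2-0.2\alpha+10\alpha^2+\frac{\alpha^2\nu}4=-\frac32\alpha^2+\frac{\alpha^2\nu}4 .$$
Since $Y\le1$, this implies (6). ∎

### B.4 Proof of Lemma 5.3

At the end of Step 1, every entry has $\omega_j^*\ge2\rho e^{-\varepsilon}$ and $\ell_j\ge e^{-\varepsilon}/225$. Lemma 5.1(4) gives $\sum_j\ell_j\le p+0.26\sum_j\ell_j$. Hence $|\mathcal L|\le225e^\varepsilon p/0.74\le310p$.

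By B.3, every change of multipliers within an epoch satisfies $\frac12H^*\preceq H(\lambda',\omega^*)\preceq2H^*$. For a storing step, this is meant on the extended list, and the upper bound is (10). By Lemma 3.2, the exact weights change by a factor of at most two.

Start the fixed point iteration from the old computed weights, with $\chi$ for a new entry. The initial logarithmic error is at most $\log2+1/120<1$. So $\lceil\log_2(1/\varepsilon)\rceil$ applications of $T_{\lambda'}$ suffice.

Given $U^TU$, each application and each solve with $Q$ costs $O(|\mathcal L|^3)$, by the Woodbury identity. Updating $U^TU$, the stored residuals and $x$ costs $O((1+|\mathcal L|)n)$. If $p=0$, then $\chi\le\|u_i\|\le\rho$ and the list stays empty. ∎

### B.5 Proof of Lemma 5.4

In each case, the first inequality in (3) holds by the choice of $\mu_1$. We check the second.

1. If $\max_ir_i^+(x)\le\beta$, the expectation equals $h_\tau(x)$. Otherwise, a fixed most violated index belongs to the sample with probability $\tau/q$. In that event the selected residual exceeds $\beta$.
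2. Every index that can be selected has $r_i^+(x)^2\ge h(x)$.
3. We may assume $h(x)>0$. Since $r_i^+(x)^2\le d(x,\mathcal X)^2\le h(x)/\mu_1$,
$$\min\{\beta^2,r_i^+(x)^2\}\ge r_i^+(x)^2\min\{\mu_1\beta^2/h(x),1\}.$$
Now take expectations. ∎

### B.6 Proof of Theorem 6.1

Put $R=4\Phi/(\alpha^2\nu)\ge0$. At the start of an epoch, the list is empty and $\|x-x^*\|^2\le h(\bar x)/\mu_1$. Thus
$$\Phi\le\frac{2\nu\rho^2}{9\mu_1}+\frac p2\log\frac1\rho,\qquad\text{that is,}\qquad R\le N_0 .$$
By Lemma 5.2, each maintenance operation lowers $R$ by at least $1/\nu$, and Step 3 gives
$$R'\le R+1-2Y/\nu. \tag{11}$$
An epoch of $K$ iterations therefore has at most $\nu(N_0+K)$ maintenance operations. Together with Lemma 5.3, this proves part 3.

For the other parts, condition on the history up to the end of Step 1. This determines $z$, and there are two cases.

- **Case A:** $h(z)>h(\bar x)/4=\nu\beta^2$. There is no restart, and (3) gives $\mathbb E[Y]\ge\nu$.
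- **Case B:** $h(z)\le h(\bar x)/4$. A restart occurs with probability $\nu$. Otherwise $R'\le R+1$.

*Part 2.* Let $Z=R+2/\nu$ during the epoch, and let $Z=0$ once it has ended. In Case A, (11) gives $\mathbb E[Z']\le Z-1$. In Case B,
$$\mathbb E[Z']\le(1-\nu)(Z+1)\le Z+1-\nu Z\le Z-1 .$$
Maintenance does not increase $Z$. Summing over iterations bounds the expected length by $N_0+2/\nu$.

If $\nu=1$, then $Y=1$ almost surely in Case A, so $R$ falls by at least one. Case B ends the epoch. Hence the length is at most $N_0+1$.

*Part 1.* Put $\kappa=2/N$, so that $\kappa\le\nu/4$ and $e^{\kappa N_0}\le e^{2/3}<2$. Define
$$\Psi=h(\bar x)\,e^{\kappa R},$$
with $\Psi=0$ after termination. Then $\Psi\ge h(\bar x)$ always, and $\Psi\le2h(\bar x)$ at the start of an epoch. Maintenance does not increase $\Psi$.

In Case A, use (11) and the inequality $e^{-t}\le1-\frac34t$ on $[0,\frac12]$:
$$\mathbb E[\Psi']\le\Psi e^\kappa\,\mathbb E[e^{-2\kappa Y/\nu}]\le\Psi e^\kappa\big(1-\tfrac32\kappa\big)\le e^{-\kappa/2}\Psi .$$
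In Case B, a restart gives $\Psi'\le2h(z)\le\Psi/2$, and otherwise $\Psi'\le e^\kappa\Psi$. Hence
$$\mathbb E[\Psi']\le e^\kappa(1-\nu/2)\Psi\le e^{-\kappa}\Psi .$$
So every iteration contracts $\mathbb E[\Psi]$ by $e^{-\kappa/2}=e^{-1/N}$. This gives $\mathbb E[h(\bar x_k)]\le2e^{-k/N}h(x_0)$. The remaining bounds follow from $\mu_1d(x,\mathcal X)^2\le h(x)\le2f(x)\le d(x,\mathcal X)^2$. ∎

### B.7 Proof of Theorem 6.4

All our systems have $c_i=-1$, so the maximum violation at the origin is one. Suppose a unit vector $v$ satisfies $u_i^Tv\le-\sqrt\mu$ for all $i$. Then $x+\mu^{-1/2}\max_ir_i^+(x)\,v$ is feasible for every $x$. This gives both consistency and the required regularity.

After each query $z$, an adversary creates two rows. We arrange that the larger of their values $u^Tz$ is nonnegative, and is at least the value at $z$ of every row created later. Rows are numbered in order of creation, and the adversary returns the first maximizer among the existing rows. The answers then agree with the final system, and each queried point has violation at least one. We give one construction for each term in $K$ and use the one for the larger term.

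*The term $K=\lfloor\rho^2/\mu\rfloor$.* Use coordinates $0,\dots,K$. At a query $z$, choose an unused $j\ge1$ with largest $|z_j|$, and a sign $\varsigma_j$ with $\varsigma_jz_j=|z_j|$. Create the unit rows
$$\pm\sqrt{1-\rho^2}\,e_0+\rho\,\varsigma_je_j .$$
They have the required property, and they lie within distance $\rho$ of the span of $e_0$. The unit vector $v=-K^{-1/2}\sum_j\varsigma_je_j$ satisfies $u_i^Tv=-\rho/\sqrt K\le-\sqrt\mu$.

*The term $K=(p-1)J$.* Use coordinates $0,\dots,p-1$, so that $\rho_p=0$. For $1\le j<p$ and $0\le l<J$, signs $\varsigma_{j,l}$ determine the numbers
$$\xi_{j,0}=0,\qquad \xi_{j,l+1}=\xi_{j,l}-2\varsigma_{j,l}4^{-l},$$
and the pair of rows
$$\frac{3^{-l}}4\Big(\varsigma_{j,l}\,(e_j-\xi_{j,l}e_0)\pm4^{-l}e_0\Big).$$
Since $|\xi_{j,l}|\le8/3$, these rows have norm at most one. Their values at $z$ are at most
$$P_{j,l}(z)=\frac{3^{-l}}4\Big(|z_j-\xi_{j,l}z_0|+4^{-l}|z_0|\Big).$$
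One of the two attains this bound if $\varsigma_{j,l}(z_j-\xi_{j,l}z_0)\ge0$. For any signs, the triangle inequality and $\frac13(2+\frac14)\le1$ give $P_{j,l+1}(z)\le P_{j,l}(z)$.

Let $l_j$ be the number of pairs created so far for coordinate $j$. At a query $z$, choose $j$ maximizing $P_{j,l_j}(z)$ among those with $l_j<J$. Create its next pair, with the sign that attains this value. By the monotonicity in $l$, no later row has a larger value at $z$. This can be done for $(p-1)J$ queries.

Finally, let $w=e_0+\sum_j\xi_{j,J}e_j$, so that $\|w\|\le\frac83\sqrt p$. We have
$$\varsigma_{j,l}(\xi_{j,J}-\xi_{j,l})\le\big(-2+\tfrac23\big)4^{-l}.$$
So each row of level $l$ satisfies $u^Tw\le-12^{-l-1}\le-12^{-J}$. For $v=w/\|w\|$, the choice of $J$ gives
$$u^Tv\le-\frac{12^{-(J-1)}}{32\sqrt p}\le-\sqrt\mu .\qquad∎$$

### B.8 Proof of Corollary 6.5

We have $E_p\le\|A\|_F^2=m$. Also $mL^2\ge1$, because $\|(Ax-b)^+\|^2\le m\,d(x,\mathcal X)^2$. Hence $\rho\le1$.

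The scaled rows have norm at most one and lie within distance $\rho$ of $V$. Since $\sum_id(a_i,V)^2=E_p\le m\rho^2$, we have $\sum_i\zeta_i^{-2}\le2m$. Under sampling proportional to $\zeta_i^{-2}$,
$$2f(x)=\frac{\|(Ax-b)^+\|^2}{\sum_i\zeta_i^{-2}}\ge\frac{d(x,\mathcal X)^2}{2mL^2}.$$
The largest squared residual is at least this average, so $\mu_1=1/(2mL^2)$ is valid for both rules.

The largest-residual rule has $\nu=1$. Under the random rule, each index has probability at least $1/(2m)$. The argument for Lemma 5.4(1) then gives (3) with $h=2f$ and $\nu=1/(2m)$. It remains to substitute
$$\rho^2/\mu_1=2\max\{L^2E_p,1\},\qquad \log(1/\rho)\le\tfrac12\log(mL^2)$$
into Theorem 6.1. ∎
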